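# WHEN ALMOST EVERY NON-INTERIOR PATH OF A COMPLEMENTARITY PROBLEM IS WELL CONDITIONED

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rates of Qi and Sun's non-interior point algorithm rest on a bound for the inverse Jacobians, which they verified only at isolated solutions. Under their hypotheses for global convergence, we prove this bound near the path from almost every starting point for two classes: linear complementarity problems with a $P_0$-matrix, and monotone nonlinear problems with a local error bound. Solutions need not be isolated or strictly complementary. For monotone problems the error bound is also necessary, if residuals of all signs are allowed.

From these starting points the algorithm, with a sufficiently narrow neighbourhood, converges to a vertex solution. When the derivative of the problem function is locally Lipschitz, the convergence is globally linear and has any prescribed Q-order below two, and a variant achieves this without narrowing the initial neighbourhood. For monotone linear problems with a randomized start, we also give an explicit probability bound for the inverse Jacobian at any fixed path parameter. It is independent of that parameter and of the right-hand side.

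*Mathematics Subject Classification.* Primary 90C33; Secondary 65H10, 90C31.

*Key words and phrases.* Complementarity problem, non-interior point, degeneracy, condition number, error bound.

## 1. INTRODUCTION

Let $f:\Re^n\to\Re^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a pair $p=(x,y)$ such that

$$y=f(x),\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0. \tag{1}$$

We write $S$ for the set of these pairs. The case $f(x)=Mx+q$ is the linear complementarity problem (LCP), which includes linear and convex quadratic programming.

The set $S$ is the zero set of $H(x,y):=(2\min\{x,y\},\,y-f(x))$. Non-interior point algorithms smooth $H$ by the Chen-Harker-Kanzow-Smale function [7, 16, 22]

$$\phi(\mu,\xi,\eta):=\xi+\eta-\sqrt{(\xi-\eta)^2+4\mu^2}.$$

With $N:=\{1,\dots,n\}$ and $z=(u,x,y)$, put

$$F(z):=\big(u,\ (\phi(u_i,x_i,y_i))_{i\in N},\ y-f(x)\big). \tag{2}$$

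This mapping is continuously differentiable on $W:=\Re^n_{++}\times\Re^{2n}$. Call a starting point $\bar z$ *admissible* if $\bar w:=F(\bar z)$ lies in $\Re^n_{++}\times\Re^n_{--}\times\Re^n_{++}$. The algorithms considered here apply Newton's method along the path

$$F(z(\psi))=\psi\bar w,\qquad \psi\downarrow0. \tag{3}$$

Norms are Euclidean unless marked otherwise. Given $w=(u,v,r)$ and $x$, we use throughout the notation

$$a:=-v/2,\qquad b:=r-v/2,\qquad \hat x:=x+a,\qquad \hat y:=f(x)+b,$$

and we associate with $w$ the linear functional $\ell_w(x',y'):=b^Tx'+a^Ty'$.

**Lemma 1.** *Let $z=(u,x,y)\in W$ and $w=(u,v,r)$. Then $F(z)=w$ if and only if $y=f(x)+r$ and*

$$\hat x_i>0,\qquad \hat y_i>0,\qquad \hat x_i\hat y_i=u_i^2,\qquad i\in N. \tag{4}$$

*In that case, with $\lambda_i:=\hat x_i/(\hat x_i+\hat y_i)$,*

$$\nabla\phi(u_i,x_i,y_i)=\Big(-4\sqrt{\lambda_i(1-\lambda_i)},\ 2(1-\lambda_i),\ 2\lambda_i\Big). \tag{5}$$

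*If in addition $f$ is monotone, then every $(x',y')\in S$ satisfies*

$$\hat x^Ty'+\hat y^Tx'+\ell_w(\hat x,\hat y)\le \ell_w(x',y')+\|u\|^2+a^Tb. \tag{6}$$

*Proof.* If $y=f(x)+r$, then $\hat y=y+a$, so $\phi(u_i,x_i,y_i)-v_i=\phi(u_i,\hat x_i,\hat y_i)$. This vanishes exactly when (4) holds. The square root in $\phi$ then equals $\hat x_i+\hat y_i$, which gives (5). Expanding $(\hat x-a-x')^T(\hat y-b-y')\ge0$ gives (6). □

For $u\ge0$, the characterization (4) holds with weak inequalities.

Hotta and Yoshise [12] introduced a path of the form (3), with $\mu$ in place of $\mu^2$ in $\phi$, and proved global convergence. Qi and Sun [20] adopted the homogeneous form above and obtained rates. Their linear rate assumes that the iterates satisfy

$$\sup_k\|F'(z^k)^{-1}\|<\infty. \tag{7}$$

They verified (7) when the accumulation points are R-regular, and therefore isolated, solutions. Their superlinear rate requires a nonsingular Jacobian at a strictly complementary solution. Hypotheses like (7) also underlie [3, 4, 8].

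Such hypotheses appear incompatible with degeneracy. If a strictly feasible monotone LCP has two solutions, the inverse Jacobian is unbounded both on the central path and on the original Hotta-Yoshise path (Proposition 2). We show that the path (3) behaves differently. All of the following results assume the hypotheses used in [20] for global convergence (Assumption 2 below).

* For an LCP with a $P_0$-matrix, the inverse Jacobian is bounded on a cone around almost every path, and the path ends at a basic solution (Theorem 1).
* For a monotone NCP, the inverse Jacobian is bounded as $\psi\downarrow0$ for almost every $\bar w\in W$ if and only if a local error bound holds (Theorem 2). For nonlinear $P_0$-functions the error bound is not sufficient (Example 1).
* In these two classes, for almost every admissible start, the rates of [20] hold without isolation or strict complementarity. The original algorithm needs a sufficiently narrow neighbourhood (Theorem 3), and a variant does not (Theorem 4). The superlinear rate and the variant require $f'$ to be locally Lipschitz.
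* For a monotone LCP with an explicit random start, and each fixed $\psi$, we have $\|F'(z(\psi))^{-1}\|\le(32n\chi/\varepsilon)^2$ with probability at least $1-\varepsilon$, where $\chi$ depends only on $M$ (Theorem 5).

The reason is visible in (4). Along (3) the constraints are shifted by order $\psi$, while the complementarity products have order $\psi^2$. The shift therefore dominates and selects a vertex. Because $\phi$ is homogeneous, the equations magnified around that vertex have a smooth limit, to which Sard's theorem applies.

Fast convergence on degenerate problems is known for other methods. Huang, Qi and Sun [13] treat monotone LCPs having a strictly complementary solution, and Stoer, Wechs and Mizuno [23] treat sufficient LCPs by interior point methods. Tseng [24] and Yamashita and Fukushima [25] work with error bounds. These results do not provide (7) when solutions are not isolated. More recently, Ding, Feng and Li [11] added an extreme point identification procedure to a semismooth Newton method for degenerate polyhedral projection. Dai, Diao, Liu and Zhang [10] proved a polynomial iteration bound for a smoothing Newton method in symmetric cone programming. Our subject is conditioning and convergence rates, and we claim no polynomial iteration bound.

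Several of our ideas have classical sources. Resolving degeneracy by perturbation goes back to Charnes [6], and was used with interior point methods in [5, 18]. The use of Sard's theorem for almost every starting point comes from [9]. The values at which a mapping fails to be proper were studied by Jelonek [15]. The link between error bounds and linearized solution sets is familiar from noncritical multipliers [14]. Random shifts of bounds are analysed for the simplex method in [1], and Section 6 varies one random coordinate at a time, as in the isolation lemma [19].

Section 2 recalls the algorithm and defines regular directions. Sections 3 and 4 determine when almost every direction is regular. Section 5 derives the convergence rates, and Section 6 proves the probability bound.

## 2. THE QI-SUN ALGORITHM AND REGULAR DIRECTIONS

Let $U$ be the set of all $(v,r)$ such that $(u,v,r)\in F(W)$ for some $u$. The next two assumptions are those of [12, 20].

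**Assumption 1.** *The function $f$ is monotone on $\Re^n$, and $f(x)>0$ for some $x>0$.*

**Assumption 2.**

(i) *$f$ is a $P_0$-function: whenever $x\ne x'$, some index $i$ has $x_i\neq x_i'$ and $(x_i-x'_i)(f_i(x)-f_i(x'))\ge0$.*

(ii) *$f(x)>0$ for some $x>0$.*

(iii) *The inverse image under $F$ of each compact subset of $\Re^n_+\times U$ is bounded.*

Fix an admissible $\bar z$ and a number $\tau$ with $0<\tau<\min_i|\bar w_i|$. Define

$$\psi(z):=\frac{\bar w^TF(z)}{\|\bar w\|^2},\qquad \Omega:=\{z:\ \|F(z)-\psi(z)\bar w\|\le\tau\psi(z),\ \ \psi(z)\le1\}.$$

**Algorithm 1** ([20]).

*Step 0.* Choose $\delta,\gamma\in(0,1)$ and $t\in[0,1)$. Set $z^1:=\bar z$ and $k:=1$.

*Step 1.* Put $\psi_k:=\psi(z^k)$ and $\beta_k:=\min\{\gamma,\psi_k^t\}$. Solve $F'(z^k)\Delta z=\beta_k\psi_k\bar w-F(z^k)$.

*Step 2.* Take the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which $z^{k+1}:=z^k+\alpha\Delta z$ satisfies

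$$z^{k+1}\in\Omega,\qquad \psi(z^{k+1})\le\big(1-\alpha(1-\beta_k)/2\big)\psi_k. \tag{8}$$

Increase $k$ by one and return to Step 1.

**Lemma 2** ([20], Lemmas 3, 4 and 6, Proposition 1 and Theorem 1). *Assumption 1 implies Assumption 2. Under Assumption 2:*

(i) *$U$ is open and contains $\Re^n_-\times\Re^n_+$;*

(ii) *$F'(z)$ is nonsingular for all $z\in W$;*

(iii) *Algorithm 1 is well defined, its iterates lie in $W$, and $\psi_k$ decreases strictly to $0$.*

The next lemma is essentially contained in [12]. We include its short proof.

**Lemma 3.** *Under Assumption 2, $F$ is a $C^1$ diffeomorphism of $W$ onto $\Re^n_{++}\times U$. For every $\bar w\in W$, the path (3) exists for small $\psi>0$, stays bounded as $\psi\downarrow0$, and accumulates only in $\{0\}\times S$. For an admissible start it exists for all $\psi\in(0,1]$.*

*Proof.* Two distinct points on a hyperbola (4) have coordinate differences of opposite signs. Hence Assumption 2(i) makes $F$ injective on $W$.

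Fix $(v,r)\in U$. The set of $u>0$ with $(u,v,r)\in F(W)$ is nonempty. It is open by Lemma 2(ii) and closed in $\Re^n_{++}$ by Assumption 2(iii), so it equals $\Re^n_{++}$. The remaining statements follow from the inverse function theorem, Lemma 2(i) and Assumption 2(iii). □

For $p^*=(x^*,y^*)\in S$, put $z^*:=(0,p^*)$ and

$$I:=\{i:x_i^*>0\},\qquad J:=\{i:x_i^*=y_i^*=0\},\qquad K:=\{i:y_i^*>0\}.$$

For $\zeta=(u,\xi,\eta)$, define

$$G_{p^*}(\zeta):=\big(u,\ \tilde\phi(\zeta),\ \eta-f'(x^*)\xi\big),\qquad 
\tilde\phi_i(\zeta):=\begin{cases}2\eta_i,&i\in I,\\ \phi(u_i,\xi_i,\eta_i),&i\in J,\\ 2\xi_i,&i\in K.\end{cases} \tag{9}$$

The mapping $G=G_{p^*}$ is positively homogeneous, and it is smooth on $W$. As $\psi\downarrow0$, the magnified mappings

$$F_\psi(\zeta):=F(z^*+\psi\zeta)/\psi$$

converge to $G$, together with their first derivatives, uniformly on compact subsets of $W$. Indeed, the smoothing components indexed by $J$ agree exactly, and all other components of $F$ are $C^1$ near $z^*$. If $f'$ is locally Lipschitz, both errors are $O(\psi)$. Note that $F_\psi'(\zeta)=F'(z^*+\psi\zeta)$.

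**Definition 1.** A direction $\bar w\in W$ is *regular* if there are $p^*\in S$ and $\bar\zeta\in W$ such that $G_{p^*}(\bar\zeta)=\bar w$ and $G_{p^*}'(\bar\zeta)$ is nonsingular.

The regular directions form an open set. Given one of them, put $A:=G'(\bar\zeta)$ and $C:=2\|A^{-1}\|$. Choose a closed ball $\mathcal B\subset W$ centred at $\bar\zeta$ on which $\|G'-A\|\le 1/(2C)$, and let

$$\omega(\psi):=\sup_{0<\sigma\le\psi}\ \max_{\zeta\in\mathcal B}\big(\|F_\sigma(\zeta)-G(\zeta)\|+\|F'_\sigma(\zeta)-G'(\zeta)\|\big).$$

Then $\omega(\psi)\to0$ as $\psi\downarrow0$, and $\omega(\psi)=O(\psi)$ if $f'$ is locally Lipschitz.

**Proposition 1.** *Suppose that Assumption 2 holds. A direction $\bar w\in W$ is regular if and only if $\|F'(z(\psi))^{-1}\|$ is bounded as $\psi\downarrow0$.*

*If $\bar w$ is regular, there are $\tau_1,\psi_1>0$ such that, for $\|w-\bar w\|\le\tau_1$ and $0<\psi\le\psi_1$, the point $z=F^{-1}(\psi w)$ has the form $z^*+\psi\zeta$, where*

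$$\zeta\in\mathcal B,\qquad \|\zeta-\bar\zeta\|\le C\big(\|w-\bar w\|+\omega(\psi)\big),\qquad \|F'(z)^{-1}\|\le C. \tag{10}$$

*Proof.* Let $\bar w$ be regular. For small $\psi$ we have $\|F_\psi'-A\|\le1/C$ on $\mathcal B$. Hence $\|F_\psi'(\zeta)^{-1}\|\le C$ there, and

$$\zeta\mapsto\zeta-A^{-1}(F_\psi(\zeta)-w)$$

has Lipschitz constant $1/2$ on $\mathcal B$. This mapping moves $\bar\zeta$ by at most $(C/2)(\|w-\bar w\|+\omega(\psi))$. For small $\tau_1$ and $\psi_1$ it therefore has a fixed point satisfying (10). By Lemma 3, this fixed point gives the only solution of $F(z)=\psi w$.

Conversely, suppose that the inverse is bounded along the path. Then $z'(\psi)=F'(z(\psi))^{-1}\bar w$ is bounded, so $z(\psi)=z^*+O(\psi)$ for some $z^*\in\{0\}\times S$. Let $\bar\zeta$ be an accumulation point of $(z(\psi)-z^*)/\psi$. Its first block is $\bar u>0$, and $G(\bar\zeta)=\bar w$. The matrix $G'(\bar\zeta)$ is a limit of matrices with bounded inverses, so it is nonsingular. □

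In particular, the path of a regular direction converges to $(0,p^*)$. We call $p^*$ the *end point* of that direction.

## 3. REGULARITY FOR LINEAR PROBLEMS

We use standard facts about semialgebraic sets [2, Section 2.8]. Semialgebraic mappings do not increase dimension. A semialgebraic subset of $\Re^m$ has measure zero exactly when its dimension is less than $m$. Finally, every nonempty semialgebraic set $X$ satisfies

$$\dim(\operatorname{cl}X\setminus X)<\dim X. \tag{11}$$

**Theorem 1.** *Let $M$ be a $P_0$-matrix. There is a semialgebraic set $\Sigma\subset\Re^{3n}$ of dimension less than $3n$, depending only on $M$, with the following property. If $f(x)=Mx+q$ satisfies Assumption 2, then every $\bar w\in W\setminus\Sigma$ is regular, and its end point is a vertex of the polyhedron $\{(x,y)\ge0:\ y=Mx+q\}$.*

*Proof.* Since $f'\equiv M$, formula (9) depends only on the partition $(I,J,K)$. It gives at most $3^n$ mappings $G:\Re^{3n}\to\Re^{3n}$, all semialgebraic. For each of them we place two sets in $\Sigma$.

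The first is the set of critical values of $G$ on $W$. It is semialgebraic, and it has measure zero by Sard's theorem.

The second is the projection of $\operatorname{cl}X\setminus X$ onto the second factor, where

$$X:=\Big\{\big(\zeta/\sqrt{1+\|\zeta\|^2},\ G(\zeta)\big):\ \zeta\in\Re^{3n}\Big\}.$$

By (11), this projection has dimension less than $3n$. It contains every $w$ for which some sequence has $\|\zeta^k\|\to\infty$ and $G(\zeta^k)\to w$. Indeed, the first components of the corresponding points of $X$ accumulate on the unit sphere, whereas $X$ lies over the open unit ball.

Now let $\bar w\in W\setminus\Sigma$. By Lemma 3, there are $\psi_k\downarrow0$ such that $z^k:=z(\psi_k)$ converges to some $z^*=(0,p^*)$ with $p^*\in S$. Put $G:=G_{p^*}$ and $\zeta^k:=(z^k-z^*)/\psi_k$.

We compare $F(z^k)$ with $G(z^k-z^*)$, without any assumption on the size of $\zeta^k$. The first blocks agree. The last blocks agree because $f$ is affine, and the smoothing components indexed by $J$ agree by definition. For $i\in I$, the difference $x_i^k-y_i^k$ tends to $x_i^*>0$, so

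$$\phi(u_i^k,x_i^k,y_i^k)-2y_i^k=(x_i^k-y_i^k)-\sqrt{(x_i^k-y_i^k)^2+4\psi_k^2\bar u_i^2}=O(\psi_k^2).$$

The case $i\in K$ is symmetric. Dividing by $\psi_k$ gives

$$G(\zeta^k)=\bar w+O(\psi_k).$$

Since $\bar w$ avoids the second exceptional set, $\{\zeta^k\}$ is bounded. An accumulation point $\bar\zeta$ has first block $\bar u$ and satisfies $G(\bar\zeta)=\bar w$. Since $\bar w$ avoids the first set, $G'(\bar\zeta)$ is nonsingular. Thus $\bar w$ is regular.

Finally, suppose that $p^*\pm d$ both lie in the polyhedron. Then $d_y=Md_x$, and $d$ vanishes in every coordinate in which $p^*$ vanishes. By (9), $G'(\bar\zeta)(0,d)=0$. Hence $d=0$, and $p^*$ is a vertex. □

**Remark 1.** Exceptional directions do occur. Take $f(x)=(x_2,\,1-x_1)$, whose solutions have $0\le x_1\le1$ and $x_2=0$. If $\bar w$ has $b_1=a_2$, then $\hat y_1=\hat x_2$ along the path. By (4), $x_1$ tends to $\bar u_1^2/(\bar u_1^2+\bar u_2^2)$. The limit is not a vertex, so $\bar w$ is not regular.

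The next result shows that the relative size of the smoothing parameter and the residual is essential. It applies to the central path and to the path of [12].

**Proposition 2.** *Suppose that $f$ is affine, Assumption 1 holds, and $S$ has more than one point. Let $F(z^k)=(\sqrt{\mu_k}\,\bar u,v^k,r^k)$, where $\bar u>0$, $\mu_k\downarrow0$ and $\|(v^k,r^k)\|=O(\mu_k)$. Then $\|F'(z^k)^{-1}\|\ge c/\mu_k$ for some $c>0$.*

*Proof.* The sequence $\{z^k\}$ is bounded by Assumption 2(iii). For each fixed $(x',y')\in S$, inequality (6) gives $\hat x^Ty'+\hat y^Tx'=O(\mu_k)$.

If $x_i'>0$, then $\hat y_i=O(\mu_k)$, and $\hat x_i$ is bounded away from zero by (4). Thus $1-\lambda_i=O(\mu_k)$. Likewise $\lambda_i=O(\mu_k)$ if $y'_i>0$. If $d\ne0$ is a difference of two solutions, (5) now gives $\|F'(z^k)(0,d)\|=O(\mu_k)$. □

## 4. REGULARITY FOR MONOTONE PROBLEMS

For nonlinear $f$ we consider the usual local error bound.

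**Assumption 3.** *There is a constant $\kappa$ such that $\operatorname{dist}(p,S)\le\kappa\|H(p)\|$ for all $p$ in a neighbourhood of $S$.*

By Robinson's theorem [21], every solvable LCP satisfies such an inequality whenever $\|H(p)\|$ is sufficiently small. Nonlinear examples include the gradient of $g(Ex)+q^Tx$, where $g$ is strongly convex with a Lipschitz gradient and $E$ is any matrix [17].

Let $L$ be the linear span of $S-S$, and put $P:=(S+L)\cap\Re^{2n}_+$. Thus $P$ is the polyhedron in which the affine hull of $S$ meets the orthant.

For $p=(x,y)\in S$, let $D(p)$ be the cone of all $d=(d_x,d_y)$ such that $d_y=f'(x)d_x$ and $p+\epsilon d$ is nonnegative and complementary for all small $\epsilon>0$. Every $d\in D(p)$ satisfies $d_x^Td_y=0$.

**Lemma 4.** *Suppose that Assumption 1 holds.*

(i) *$S$ is nonempty, compact and convex, and $P-p\subset D(p)$ for every $p\in S$.*

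(ii) *If $\bar w$ is regular with end point $p^*$, then $p^*$ minimizes $\ell_{\bar w}$ over $S$, $p^*$ is a vertex of $P$, and $\ell_{\bar w}\ge0$ on $D(p^*)$.*

*Proof.* (i) Nonemptiness and compactness follow from Lemma 3 and Assumption 2(iii). For $p,p'\in S$,

$$0\le(x-x')^T(y-y')=-x^Ty'-y^Tx'\le0. \tag{12}$$

Hence, for each $i$, one of the coordinates $x_i,y_i$ vanishes on all of $S$, and therefore on $S+L$.

Let $(x^\theta,y^\theta):=\theta p+(1-\theta)p'$ with $\theta\in[0,1]$. By (12), for every $\xi\in\Re^n$,

$$(\xi-x^\theta)^T(f(\xi)-y^\theta)=\theta(\xi-x)^T(f(\xi)-y)+(1-\theta)(\xi-x')^T(f(\xi)-y')\ge0.$$

Letting $\xi$ approach $x^\theta$ from every direction gives $y^\theta=f(x^\theta)$. So $S$ is convex.

Differentiating along segments of $S$ that start at $p$ shows that $d_y=f'(x)d_x$ for all $d\in L$. Since $P$ is convex and consists of nonnegative complementary pairs, $P-p\subset D(p)$.

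(ii) Apply (6) with $w=\psi\bar w$ and divide by $\psi$. Along the path,

$$\ell_{\bar w}(\hat x,\hat y)\le\ell_{\bar w}(p')+O(\psi),\qquad p'\in S. \tag{13}$$

This holds for every $\bar w\in W$. For regular $\bar w$, letting $\psi\downarrow0$ shows that $p^*$ is a minimizer.

If $p^*\pm d\in P$, then $d_y=f'(x^*)d_x$, and $d$ vanishes wherever $p^*$ does. Hence $G'(\bar\zeta)(0,d)=0$ and $d=0$. So $p^*$ is a vertex of $P$.

Finally, write $\bar\zeta=(\bar u,\xi,\eta)$ and $M=f'(x^*)$. With $a,b$ formed from $\bar w$, put $\hat\xi:=\xi+a$ and $\hat\eta:=M\xi+b$. The equation $G(\bar\zeta)=\bar w$ gives $\hat\eta_I=0$, $\hat\xi_K=0$ and $\hat\xi_J,\hat\eta_J>0$. Thus $\hat\xi^Td_y+\hat\eta^Td_x\ge0$ for $d\in D(p^*)$. Since $M$ is positive semidefinite, every $\theta>0$ satisfies

$$0\le(\xi-\theta d_x)^TM(\xi-\theta d_x)\le\xi^TM\xi+\theta\,\ell_{\bar w}(d).$$

Letting $\theta\to\infty$ gives $\ell_{\bar w}(d)\ge0$. □

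The next lemma transfers information from a face of $S$ to its vertices.

**Lemma 5.** *Suppose that Assumption 1 holds. Let $p$ lie in the relative interior of a segment contained in $S$, and let $d\in D(p)$. Then $d_y=f'(x')d_x$ at every point $p'=(x',y')$ of that segment.*

*Proof.* By continuity we may take $p'$ in the relative interior. Write $Q(e):=e_x^Te_y$ and $\langle e,e'\rangle:=e_x^Te_y'+e_y^Te_x'$, so that $Q(e+e')=Q(e)+Q(e')+\langle e,e'\rangle$.

Put $s:=p'-p$. Then $Q(s)=0$ by (12). Choose $\sigma>0$ such that $p\pm\sigma s$ and $p'\pm\sigma s$ lie in $S$. For points $g,g'$ on the graph of $f$, monotonicity against these four points gives

$$|\langle s,g-p\rangle|\le Q(g-p)/\sigma,\qquad |\langle s,g'-p'\rangle|\le Q(g'-p')/\sigma. \tag{14}$$

Fix $\theta\in\Re$ and a vector $e=(e_x,f'(x')e_x)$. Let $g$ and $g'$ be the graph points over $x+\epsilon\theta d_x$ and $x'+\epsilon e_x$. Then

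$$g-p=\epsilon\theta d+o(\epsilon),\qquad g'-p'=\epsilon e+o(\epsilon).$$

Expand $Q(g'-g)$ using $g'-g=s+(g'-p')-(g-p)$. By (14) and $Q(d)=0$,

$$0\le Q(g'-g)\le\epsilon^2\big[(1+1/\sigma)Q(e)-\theta\langle e,d\rangle\big]+o(\epsilon^2).$$

The bracket is therefore nonnegative for every $\theta$, which forces $\langle e,d\rangle=0$. As $e_x$ is arbitrary, $d_y=-f'(x')^Td_x$.

It follows that $d_x^Tf'(x')d_x=-Q(d)=0$. Positive semidefiniteness gives $(f'(x')+f'(x')^T)d_x=0$, and hence $d_y=f'(x')d_x$. □

**Theorem 2.** *Suppose that Assumption 1 holds. Then Assumption 3 holds if and only if almost every $\bar w\in W$ is regular. In that case $S$ is a polytope, and the end point of a regular direction $\bar w$ is a vertex of $S$ that minimizes $\ell_{\bar w}$.*

*Proof.* Let $T(p)$ denote the tangent cone of the convex set $S$ at $p$. Note that $w\mapsto\ell_w$ maps $\Re^{3n}$ linearly onto the space of linear functionals on $\Re^{2n}$, and does not involve $u$.

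*Sufficiency of the error bound.* For $d\in D(p)$ we have $\|H(p+\epsilon d)\|=o(\epsilon)$. Assumption 3 therefore gives $D(p)\subset T(p)$.

Take $p'\in P$, and let $p$ be its projection onto $S$. The vector $p'-p$ is normal to $S$ at $p$, and it lies in $T(p)$ by Lemma 4(i). Hence $p'=p$. Thus $S=P$, and $S$ is a polytope.

Exclude the finitely many hyperplanes on which $\ell_{\bar w}$ takes equal values at two vertices of $S$. Exclude also the critical values of $G_{p^*}$ on $W$ for each vertex $p^*$. By Sard's theorem, we have removed a set of measure zero.

For any remaining $\bar w$, there are a vertex $p^*$ and a number $\sigma>0$ such that

$$\ell_{\bar w}(p)-\ell_{\bar w}(p^*)\ge\sigma\|p-p^*\|,\qquad p\in S. \tag{15}$$

Write $z(\psi)=(\psi\bar u,p(\psi))$, and let $\tilde p(\psi)$ be the projection of $p(\psi)$ onto $S$. Since $\|H(p(\psi))\|=O(\psi)$, Lemma 3 and Assumption 3 give $\|p(\psi)-\tilde p(\psi)\|=O(\psi)$. Also $(\hat x,\hat y)=p(\psi)+O(\psi)$. By (13) and (15),

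$$\sigma\|\tilde p(\psi)-p^*\|\le\ell_{\bar w}(\tilde p(\psi))-\ell_{\bar w}(p^*)=O(\psi).$$

So $(z(\psi)-z^*)/\psi$ is bounded. Any accumulation point $\bar\zeta$ lies in $W$ and solves $G_{p^*}(\bar\zeta)=\bar w$. Since $\bar w$ is not a critical value, it is regular. The last assertion of the theorem follows from $S=P$ and Lemma 4(ii).

*Necessity of the error bound.* Suppose that almost every direction is regular. The corresponding functionals $\ell_{\bar w}$ are dense. By Lemma 4(ii), each attains its minimum over $S$ at one of the finitely many vertices of $P$ that lie in $S$. Hence $S$ is the convex hull of these vertices, and is a polytope.

Let $p^*$ be a vertex of $S$. The functionals with unique minimizer $p^*$ form the nonempty interior of the dual cone of $T(p^*)$. A dense subset of them comes from regular directions, whose end point must be $p^*$. By Lemma 4(ii), the whole dual cone is nonnegative on $D(p^*)$. Therefore

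$$P-p^*\subset D(p^*)\subset T(p^*)\subset L. \tag{16}$$

A polytope is the intersection of the sets $p^*+T(p^*)$ over its vertices, so $P=S$.

Next we show that $D(p)\subset L$ when $p\in S$ is not a vertex. Choose a vertex $p^*$ of the smallest face containing $p$. The segment from $p^*$ to $p$ extends beyond $p$ within $S$. In particular, the support of $p^*$ is contained in that of $p$.

Let $d\in D(p)$. For small $\epsilon>0$, the segment from $p^*$ to $p+\epsilon d$ consists of nonnegative complementary pairs. Lemma 5 gives $d_y=f'(x^*)d_x$, and $p-p^*$ satisfies the same linear equation. Thus $p+\epsilon d-p^*\in D(p^*)$, and (16) yields $d\in L$.

Suppose finally that Assumption 3 fails. By compactness there are points $p^k\to p\in S$ such that

$$\epsilon_k:=\operatorname{dist}(p^k,S)>0,\qquad \|H(p^k)\|=o(\epsilon_k).$$

Let $f_0$ be the linearization of $f$ at $x$. By Lemma 4(i), $f-f_0$ vanishes at the $x$-part of every solution. Its derivative is continuous and vanishes at $x$. Comparing $p^k$ with its projection onto $S$, we obtain $(f-f_0)(x^k)=o(\epsilon_k)$.

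So $p^k$ has residual $o(\epsilon_k)$ in the LCP defined by $f_0$. By Robinson's theorem, that LCP has a solution $p_0^k$ with $\|p_0^k-p^k\|=o(\epsilon_k)$. For large $k$, the support of $p_0^k$ contains that of $p$, so $p_0^k-p\in D(p)\subset L$. Hence $p_0^k\in P=S$, contrary to the definition of $\epsilon_k$. □

The necessity statement uses all directions in $W$. We do not assert it for admissible directions alone.

Theorems 1 and 2 do not extend to all $P_0$-functions with an error bound.

**Example 1.** Let $n=5$ and

$$f(x)=\big((x_2-1)(x_3-1)+x_4,\ \ -(x_1-1)(x_3-1)+x_5,\ \ x_3-1,\ \ 2-x_1,\ \ 2-x_2\big).$$

We first check Assumption 2. If $x_3\ne x_3'$, the index $3$ verifies the $P_0$ property. Otherwise $(x-x')^T(f(x)-f(x'))=0$, which also suffices. The point $(1,1,2,1,1)$ is strictly feasible.

Consider a sequence whose images under $F$ converge in $\Re^n_+\times U$. By (4), $x_3$ is bounded. The sum $\hat x_1+\hat y_4=2+a_1+b_4$ has a limit, which is positive by the definition of $U$. The same holds for $\hat x_2+\hat y_5$. Hence $x_1$ and $x_2$ are bounded. If $x_4\to\infty$ on a subsequence, then $\hat x_4,\hat y_1\to\infty$, and (4) forces $\hat x_1+\hat y_4\to0$, a contradiction. The same argument bounds $x_5$.

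The solutions have $x_1,x_2\in[0,2]$, $x_3=1$ and $x_4=x_5=0$. Deleting the two products from $f$ gives an LCP with the same solutions. Near $S$ these products are $O(|x_3-1|)=O(\|H\|)$, so Robinson's theorem gives Assumption 3.

Now take an admissible $\bar w$ with $|b_1-a_4|<b_3$ and $|b_2-a_5|<b_3$. Such directions form a nonempty open set. In the path equations

$$(x_i+\psi a_i)(f_i(x)+\psi b_i)=\psi^2\bar u_i^2,$$

substitute $(x_3,x_4,x_5)=(1+\psi\xi_3,\psi\xi_4,\psi\xi_5)$ and divide by $\psi$. At $\psi=0$, the resulting system has the nonsingular solution

$$(\xi_3,\xi_4,\xi_5)=-(b_3,a_4,a_5),\qquad x_1=1+\frac{a_5-b_2}{b_3},\qquad x_2=1+\frac{b_1-a_4}{b_3},$$

with $x_1,x_2\in(0,2)$. The implicit function theorem continues it to small $\psi>0$, and by Lemmas 1 and 3 this continuation is the path. Let $d_x$ be the first coordinate vector and $d_y$ the negative of the fourth. Then (5) gives $\|F'(z(\psi))(0,d)\|=O(\psi)$. Thus $\|F'(z(\psi))^{-1}\|\ge c/\psi$ for some $c>0$, and none of these directions is regular.

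## 5. GLOBAL LINEAR AND SUPERLINEAR CONVERGENCE

At a solution without strict complementarity, $F$ is not differentiable. The following estimate uses the homogeneity of $G$ instead.

**Lemma 6.** *Suppose that Assumption 2 holds and $\bar w$ is regular. There are $\epsilon_1,C_1>0$ with the following property. Let $z\in W$, $\psi\in(0,\psi_1]$ and $\beta\in(0,1]$ satisfy*

$$e:=\|F(z)/\psi-\bar w\|\le\epsilon_1,\qquad \omega(\psi)/\beta\le\epsilon_1.$$

*Then $z^+:=z+F'(z)^{-1}(\beta\psi\bar w-F(z))$ satisfies*

$$\|F(z^+)/(\beta\psi)-\bar w\|\le C_1\big(e^2+\omega(\psi)/\beta\big). \tag{17}$$

*Proof.* Take $\epsilon_1\le\min\{1,\tau_1\}$. Write $z=z^*+\psi\zeta$ as in Proposition 1, and $z^+=z^*+\beta\psi\zeta^+$. Euler's identity $G'(\zeta)\zeta=G(\zeta)$ gives

$$\zeta^+=F_\psi'(\zeta)^{-1}\Big(\bar w+\frac{F'_\psi(\zeta)\zeta-F_\psi(\zeta)}{\beta}\Big)=G'(\zeta)^{-1}\bar w+O(\omega(\psi)/\beta).$$

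By the same identity and the smoothness of $G$ on $\mathcal B$,

$$\bar w-G'(\zeta)\bar\zeta=G(\bar\zeta)-G(\zeta)-G'(\zeta)(\bar\zeta-\zeta)=O(\|\zeta-\bar\zeta\|^2).$$

Together with (10), these estimates give $\|\zeta^+-\bar\zeta\|=O(e^2+\omega(\psi)/\beta)$. So $\zeta^+\in\mathcal B$ if $\epsilon_1$ is small. Finally, $F(z^+)/(\beta\psi)=F_{\beta\psi}(\zeta^+)$ differs from $G(\zeta^+)$ by at most $\omega(\psi)$. This proves (17). □

**Theorem 3.** *Suppose that Assumption 2 holds, $\bar z$ is admissible, and $\bar w=F(\bar z)$ is regular with end point $p^*$. There is $\tau_0>0$, depending on $f$, $\bar w$ and $\gamma$, such that Algorithm 1 with $\tau\le\tau_0$ has the following properties.*

(i) *The bound (7) holds, and $z^k\to z^*=(0,p^*)$.*

(ii) *If $t=0$, or if $f'$ is locally Lipschitz, then the unit step is eventually accepted. Moreover, there is $c<1$ such that $\psi_{k+1}\le c\psi_k$ for all $k$.*

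(iii) *If $t\in(0,1)$ and $f'$ is locally Lipschitz, then*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^{1+t}).$$

*Proof.* Set

$$\tau_0:=\min\{\tau_1,\ \epsilon_1,\ 1/(4C_1),\ (1-\gamma)\|\bar w\|\}.$$

We have $\psi_k\to0$ and $\|F(z^k)/\psi_k-\bar w\|\le\tau$. Hence (10) applies for all large $k$, which proves (i). Since $\mathcal B$ is compact and does not contain $0$, the ratio $\|z^k-z^*\|/\psi_k$ stays between two positive constants.

Under either hypothesis of (ii), $\omega(\psi_k)/\beta_k\to0$. By Lemma 6, for large $k$ the unit step leads to a point $z^+$ with

$$F(z^+)=\beta_k\psi_k(\bar w+e^+),\qquad\|e^+\|\le\tau/2.$$

Thus $\psi(z^+)=\theta\beta_k\psi_k$, where $\theta:=1+\bar w^Te^+/\|\bar w\|^2$ satisfies $|\theta-1|\le(1-\gamma)/2$.

The vector $F(z^+)-\psi(z^+)\bar w$ is the component of $\beta_k\psi_ke^+$ orthogonal to $\bar w$. Its norm is at most $\tau\beta_k\psi_k/2\le\tau\psi(z^+)$. Also

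$$\theta\beta_k\le\beta_k+(1-\gamma)/2\le(1+\beta_k)/2.$$

So (8) holds with $\alpha=1$, and $\psi_{k+1}\le(1+\gamma)\psi_k/2$ for large $k$. The finitely many earlier ratios $\psi_{k+1}/\psi_k$ are less than one. This proves (ii).

In case (iii), $\beta_k=\psi_k^t$ for large $k$, so $\psi_{k+1}\le\frac32\psi_k^{1+t}$. The result follows because $\|z^k-z^*\|$ and $\psi_k$ have the same order. □

The number $\tau_0$ is not known in advance. We can avoid it by letting the relative width of the neighbourhood tend to zero. We now treat $\psi$ as a separate parameter, as in [3, 4], and put

$$\mathcal N:=\{(z,\psi):\ 0<\psi\le1,\ \ \|F(z)-\psi\bar w\|\le\tau\psi^{1+s}\}.$$

**Algorithm 2.**

*Step 0.* Choose $\delta,\gamma,t\in(0,1)$, any $\tau\in(0,\min_i|\bar w_i|)$, and $s$ with $0<s<\min\{\gamma,(1-t)/(1+t)\}$. Start with $k=1$ and $(z^k,\psi_k)=(\bar z,1)$.

*Step 1.* Write $\Delta(\beta):=F'(z^k)^{-1}(\beta\psi_k\bar w-F(z^k))$ and $\beta_k:=\min\{\gamma,\psi_k^t\}$. If $(z^k+\Delta(\beta_k),\,\beta_k\psi_k)\in\mathcal N$, take this pair as $(z^{k+1},\psi_{k+1})$ and go to Step 3.

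*Step 2.* Take the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which

$$(z^{k+1},\psi_{k+1}):=\big(z^k+\alpha\Delta(\gamma),\ (1-\alpha+\alpha\gamma)\psi_k\big)\in\mathcal N.$$

*Step 3.* Increase $k$ by one and return to Step 1.

Each iteration needs one matrix factorization.

**Theorem 4.** *Suppose that Assumption 2 holds and $\bar z$ is admissible. Then Algorithm 2 is well defined and $\psi_k\downarrow0$. If in addition $f'$ is locally Lipschitz and $\bar w$ is regular with end point $p^*$, then (7) holds, $\psi_{k+1}\le c\psi_k$ for some $c<1$ and all $k$, and $z^k$ converges to $(0,p^*)$ with Q-order $1+t$.*

*Proof.* If $(z,\psi)\in\mathcal N$, then $F(z)$ has the sign pattern of $\bar w$. So $z\in W$, and $F'(z)$ is nonsingular.

Put $\psi_\alpha:=(1-\alpha+\alpha\gamma)\psi$. Then

$$\|F(z+\alpha\Delta(\gamma))-\psi_\alpha\bar w\|\le(1-\alpha)\tau\psi^{1+s}+o(\alpha),$$

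while Bernoulli's inequality gives

$$\tau\psi_\alpha^{1+s}\ge\big(1-\alpha(1+s)(1-\gamma)\big)\tau\psi^{1+s}.$$

Since $(1+s)(1-\gamma)<1$, Step 2 accepts all sufficiently small $\alpha$.

Suppose that $\psi_k$ stays bounded away from zero. By Lemma 3, the iterates then lie in a compact subset of $W$, on which the term $o(\alpha)$ is uniform. The step sizes are therefore bounded below, and every iteration reduces $\psi_k$ by a fixed factor. This contradiction shows that $\psi_k\downarrow0$.

Now impose the additional hypotheses. Since $\|F(z^k)/\psi_k-\bar w\|\le\tau\psi_k^s\to0$, Proposition 1 and Lemma 6 apply for large $k$. For the trial point of Step 1, the right side of (17) is $O(\psi_k^{2s}+\psi_k^{1-t})$. Because $s(1+t)<\min\{2s,1-t\}$, this is eventually smaller than $\tau(\psi_k^{1+t})^s$.

Hence Step 1 succeeds, and $\psi_{k+1}=\psi_k^{1+t}$, for all large $k$. The conclusions follow as in Theorem 3. □

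**Corollary 1.** *Suppose either that $f$ is affine and satisfies Assumption 2, or that Assumptions 1 and 3 hold. Then $F(\bar z)$ is regular for all admissible $\bar z$ outside a relatively closed set of measure zero. Theorem 3 applies to all these starting points, and so do the rates of Theorem 4 if $f'$ is locally Lipschitz.*

*Proof.* By Theorems 1 and 2, the regular directions form an open set of full measure in $W$. By Lemma 3, $F^{-1}$ is continuously differentiable, so it preserves sets of measure zero. □

## 6. AN EXPLICIT BOUND FOR MONOTONE LINEAR PROBLEMS

The constants obtained so far depend on the problem and the starting point. We now give an explicit estimate for $f(x)=Mx+q$ with $M$ positive semidefinite, not necessarily symmetric.

If $M_{BB}$ is nonsingular, where $B=\emptyset$ is allowed, a pair $(\xi,\eta)$ with $\eta=M\xi$ is determined by $(\eta_B,\xi_{N\setminus B})$. Let $\chi$ be the least constant such that

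$$\|(\xi,\eta)\|\le\chi\,\|(\eta_B,\xi_{N\setminus B})\| \tag{18}$$

for all such $B$ and all such pairs. Thus $\chi^2-1$ is the largest squared norm of a principal pivot transform of $M$. If $M$ is totally unimodular, as for network flow problems, these transforms have entries in $\{0,\pm1\}$, and $\chi^2\le1+n^2$.

We randomize the starting procedure of [12]. Take any $\bar x$ and any $R>\|\bar x\|_\infty+\|f(\bar x)\|_\infty$. Draw all the numbers $g_i\in[R,2R]$ and $h_i\in[3R,6R]$ independently and uniformly, and set

$$\bar u_i:=\sqrt{g_ih_i},\qquad \bar y:=\bar x-g+h. \tag{19}$$

Then $\bar v=2(\bar x-g)<0$ and $\bar r=\bar x-f(\bar x)+h-g>0$. So $\bar z=(\bar u,\bar x,\bar y)$ is admissible.

**Theorem 5.** *Let $f(x)=Mx+q$ satisfy Assumption 1, and choose $\bar z$ by (19). For each fixed $\psi\in(0,1]$ and each $\varepsilon\in(0,1)$,*

$$\operatorname{Prob}\Big\{\|F'(z(\psi))^{-1}\|>\Big(\frac{32\,n\chi}{\varepsilon}\Big)^2\Big\}\le\varepsilon. \tag{20}$$

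*Proof.* By Lemma 1, the point $z(\psi)$ is described by

$$\hat x=x+\psi(g-\bar x),\qquad \hat y=Mx+q+\psi(h-f(\bar x)),\qquad \hat x_i\hat y_i=\psi^2g_ih_i. \tag{21}$$

Put $\Lambda:=\operatorname{diag}(\lambda_i)$ and $E:=(I_n-\Lambda)+\Lambda M$. Expansion by rows gives

$$\det E=\sum_{B\subset N}\ \prod_{i\in B}\lambda_i\prod_{i\notin B}(1-\lambda_i)\ \det M_{BB}.$$

All terms are nonnegative, and the term for $B=\emptyset$ is positive. Divide them by $\det E$ and regard them as weights on the sets $B$, with total weight one. The total weight of the sets that omit $i$ is

$$\pi_i:=(1-\lambda_i)(E^{-1})_{ii},$$

and that of the sets that contain $i$ is $1-\pi_i=\lambda_i(ME^{-1})_{ii}$.

Define $\theta_i:=\psi g_i/\hat x_i=\hat y_i/(\psi h_i)$. Differentiating (21) gives

$$\frac{\partial\hat x_i}{\partial h_i}=\pi_i\,\frac{\psi^2g_i-\psi\hat x_i}{\hat y_i},\qquad 
\frac{\partial\hat y_i}{\partial g_i}=(1-\pi_i)\,\frac{\psi^2h_i-\psi\hat y_i}{\hat x_i}.$$

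Consequently,

$$\frac{\partial\theta_i}{\partial h_i}=\frac{\pi_i(1-\theta_i)}{h_i},\qquad 
\frac{\partial\theta_i^{-1}}{\partial g_i}=\frac{(1-\pi_i)(1-\theta_i^{-1})}{g_i}. \tag{22}$$

Let $\nu:=\varepsilon/(8n)$, and fix all random variables except $h_i$. By (22), $\min\{\theta_i,\nu\}$ is a nondecreasing Lipschitz function of $h_i$, with values in $(0,\nu]$. Where $\theta_i<\nu$, its derivative is at least $\pi_i/(12R)$. Integrating against the density $1/(3R)$ gives

$$\mathbb E\big[\pi_i\mathbf 1_{\{\theta_i<\nu\}}\big]\le4\nu.$$

The same argument, applied to $\theta_i^{-1}$ as a function of $g_i$, gives $\mathbb E[(1-\pi_i)\mathbf 1_{\{\theta_i>1/\nu\}}]\le4\nu$. By Markov's inequality, with probability at least $1-8n\nu=1-\varepsilon$,

$$\sum_{i:\ \theta_i<\nu}\pi_i+\sum_{i:\ \theta_i>1/\nu}(1-\pi_i)<1. \tag{23}$$

Suppose that (23) holds. Then some set $B$ of positive weight contains every $i$ with $\theta_i<\nu$ and no $i$ with $\theta_i>1/\nu$. In particular, $M_{BB}$ is nonsingular. Since $(1-\lambda_i)/\lambda_i=\theta_i^2h_i/g_i$ and $1\le h_i/g_i\le6$,

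$$\lambda_i\ge\nu^2/7\quad(i\in B),\qquad 1-\lambda_i\ge\nu^2/7\quad(i\notin B). \tag{24}$$

Let $F'(z(\psi))\Delta z=(c^1,c^2,c^3)$, where the right side has norm one. Then $\Delta z=(c^1,\xi,\eta+c^3)$ with $\eta=M\xi$. By (5),

$$(1-\lambda_i)\xi_i+\lambda_i\eta_i=c_i,\qquad c_i:=\tfrac12c_i^2+2\sqrt{\lambda_i(1-\lambda_i)}\,c_i^1-\lambda_ic_i^3,$$

where superscripts label the blocks. In particular, $\|c\|\le3/2$.

Multiply the $i$th equation by $\xi_i+\eta_i$, sum over $i$, and use $\xi^T\eta\ge0$. This gives

$$\sum_{i}\big[(1-\lambda_i)\xi_i^2+\lambda_i\eta_i^2\big]\le c^T(\xi+\eta)\le\tfrac32\sqrt2\,\|(\xi,\eta)\|.$$

By (18) and (24), the left side is at least $\nu^2\|(\xi,\eta)\|^2/(7\chi^2)$. Hence $\|(\xi,\eta)\|\le15\chi^2/\nu^2$, and

$$\|\Delta z\|\le1+15\chi^2/\nu^2\le16\chi^2/\nu^2=(32n\chi/\varepsilon)^2.$$

This proves (20). □

**Remark 2.** (i) By (5), $\|F'(z)\|\le3+\|M\|$ on $W$. Thus (20) also bounds the condition number of the Newton matrix. For totally unimodular $M$, the bound is polynomial in $n$ and $1/\varepsilon$, regardless of $q$, $\psi$ and the degeneracy of the problem.

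(ii) By Fatou's lemma, (20) remains true with the norm replaced by its lower limit as $\psi\downarrow0$. For a regular direction, that limit is $\|G'(\bar\zeta)^{-1}\|$, which is half the constant $C$ in (10). We do not claim a bound independent of $q$ for the supremum over the whole path.
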